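# Streaming Below the Causal Floor: Tight Dwell Times for Bufferless Backpropagation in Residual and Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When activations and errors cross a depth-$N$ network as waves and no layer stores them, a returning error meets the activations of later samples. Pehle and Slotine therefore hold each sample for at least a round trip of $2N$ ticks, the *causal floor*. We determine how far this dwell time can be lowered when layers may apply prescheduled scalar gains to the backward wave and to their updates, and errors are launched with bounded power and fixed positive noise.

For centered random residual networks with branch scale $\sqrt{\Lambda/N}$, the minimax mean squared gradient error at dwell $N^\alpha$ tends to $\sum_{u\ge r}\Lambda^u/(u+1)!$ whenever $r/(r+1)<\alpha<(r+1)/(r+2)$. It is a staircase with steps at $1/2,\,2/3,\,3/4,\dots$, and no coding of the errors improves it. For branch scale $O(1/N)$ and bounded branch derivatives, dwell $O(\sqrt N)$ gives unbiased gradients whose added variance is optimal up to a constant. Exact gradients of nonlinear networks need dwell at least $N$ in the worst case, even without noise. Noiseless linear networks admit exact gradients at dwell $\exp(O(\sqrt{\log N}))$, by superposing samples on a progression-free set of frequencies. The noise amplification of this scheme is optimal up to a constant among exact linear codes.

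## 1 Introduction

Backpropagation pairs each error with the activations that produced it. Digital pipelines keep the pairs together by storing activations until their errors return. Pehle and Slotine (2026) propose to let both signals travel as waves, so that all layers work at once and no history of activations is kept.

Such a medium has a throughput problem. An error that leaves the loss meets a different forward wave at every layer, and all of these entered after the wave that caused it. The remedy in Section 4.3 of their paper is to hold the input fixed for at least the round-trip time $2N$. Every layer is then busy, but samples are consumed no faster than by locked backpropagation.

Holding is only one way to repeat a sample. An antenna array can measure every separation up to $N$ with about $\sqrt N$ elements, because only differences of positions matter. Similarly, a layer needs two copies of a sample at the right separation, and the time between them can go to other samples. Nonlinearity complicates this, since the error must also meet its own sample at the layers in between.

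In this work we find the resulting limits. Throughout, weights are frozen during a batch, and layers act on the backward wave through scalar gains fixed in advance. Our contributions are the following.

1. **The staircase.** For centered random residual networks with branch scale of order $N^{-1/2}$ and fixed positive noise, we determine the limiting minimax error at dwell $N^\alpha$ for every $\alpha\in(0,1)$ other than the steps (Theorem 2.1). Any fixed accuracy is reached at a dwell polynomially below the floor.
2. **Unbiased streaming.** For arbitrary residual networks with branch scale $O(1/N)$ and bounded branch derivatives, dwell $\tau$ gives unbiased gradients with added variance $O(N/\tau^2)$ per sample. With fixed positive noise this is optimal for $\tau\ge\sqrt N$ (Theorem 3.2).
3. **Chords.** For linear networks, we give a code at dwell $N^{o(1)}$ that is exact in the absence of noise. It amplifies noise by $\Theta(N/\tau^2)$, which is optimal among exact linear codes (Theorem 3.3).

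Within this model the floor is correct up to a factor of two for exact nonlinear gradients (Theorem 2.2). It is not a barrier for approximate ones.

## 2 Streams on the Worldsheet

### 2.1 Waves, tags and gates

Number the layers $j=1,\dots,N$ **starting from the loss**. The input is $x_N$, the output is $x_0$, and
$$x_{j-1}=x_j+\varepsilon\,h_j(x_j;\theta_j).$$
A batch has $m$ samples. A sample is whatever fills the wires for one tick, and may itself be a mini-batch. Along the trajectory of sample $i$, let $F_{j,i}=D_xh_j$ and $B_{j,i}=D_\theta h_j$, and let $e_i$ be the loss gradient at the output. Up to a factor $\varepsilon$, the gradient at layer $k$ is
$$g_{k,i}=\Big[(I+\varepsilon F_{1,i})\cdots(I+\varepsilon F_{k-1,i})B_{k,i}\Big]^\top e_i=\sum_{S\subseteq[k-1]}\varepsilon^{|S|}(F_{S,i}B_{k,i})^\top e_i. \tag{1}$$
Here $F_{S,i}$ is the product of the $F_{j,i}$, $j\in S$, in increasing order. We call $S$ a *path of order* $|S|$.

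**Transport.** Both waves move one layer per tick. These are the directional waves $x+Z\lambda$ and $\lambda-Yx$ of Pehle and Slotine with $Y=Z=0$. Label a forward wave by the tick at which it reaches the loss. Label a backward wave, or *ray*, by the tick at which it leaves the loss. Then ray $q$ meets forward wave $q+2j$ at layer $j$.

**Schedules.** A schedule of length $T$ specifies three things for $p,q\in[T]$:

- a *tag* $s(p)\in\{0,\dots,m\}$ naming the sample in forward wave $p$, where $0$ is a blank and all other waves are blank;
- a launched error $E_q$, which may be any function of $(e_1,\dots,e_m)$ with $\|E_q\|\le1$;
- real *gates* $d_{q,j},z_{q,j}$ and *gains* $c_{q,j}$.

The schedule may be random, but it is independent of the network, the data and the noise. With independent standard Gaussian vectors $\zeta_q$ and $F_{j,0}=0$, the network computes
$$\lambda_{q,1}=E_q+\sigma\zeta_q,\qquad \lambda_{q,j+1}=\big(d_{q,j}I+\varepsilon z_{q,j}F_{j,s(q+2j)}^\top\big)\lambda_{q,j},$$
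$$\hat g_{k,i}=\sum_{q:\,s(q+2k)=i}c_{q,k}\,B_{k,i}^\top\lambda_{q,k}.$$
A layer needs only one accumulator, $\hat G_k=\sum_i\hat g_{k,i}$, which estimates $G_k=\sum_ig_{k,i}$. Ungated transport is the case $d=z=1$.

The *dwell* is $\tau=T/m$, and the *risk* is
$$\mathcal R=\frac1{Nm}\sum_{k,i}\mathbb E\|\hat g_{k,i}-g_{k,i}\|^2 .$$
By convexity, $\mathcal R$ also bounds the mean squared error of the batch average $\hat G_k/m$, averaged over layers.

### 2.2 The staircase

Let $\mathcal F_j$ be generated by the inputs and by layers $j,\dots,N$. A random network with its data belongs to the class $\mathcal C(N,\Lambda)$ if $\varepsilon^2N=\Lambda$ and, for all $j,i$,
$$\mathbb E[F_{j,i}\mid\mathcal F_{j+1}]=0,\quad \mathbb E[F_{j,i}^\top F_{j,i}\mid\mathcal F_{j+1}]\preceq I,\quad \mathbb E\|B_{j,i}\|_F^2\le1,\quad \|e_i\|\le1 .$$
The last two conditions fix units. The first two hold at the usual initialization of $h_j(x)=W_j\phi(x)$ in any width $n$, with independent centered weights of variance $1/n$ and $|\phi'|\le1$.

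Let $\mathcal R^\star(N,\tau)$ be the infimum, over all batch sizes and schedules of dwell at most $\tau$, of the worst risk in this class.

**Theorem 2.1 (Staircase).** *Fix $\Lambda,\sigma>0$ and an integer $r\ge0$. If $\frac r{r+1}<\alpha<\frac{r+1}{r+2}$, then*
$$\lim_{N\to\infty}\mathcal R^\star(N,N^\alpha)=\sum_{u\ge r}\frac{\Lambda^u}{(u+1)!}.$$

The terms are the limiting weights of paths of each order. Put
$$p_u=\frac{\varepsilon^{2u}}{N}\binom N{u+1},\qquad\text{so that}\qquad p_u\le\frac{\Lambda^u}{(u+1)!}\quad\text{and}\quad p_u\to\frac{\Lambda^u}{(u+1)!}.$$
The lower half of Theorem 2.1 follows from a bound at finite depth.

**Theorem 2.2 (Lower bounds).** *For every $N$, $m$ and $\Lambda>0$, there is a smooth network of width two in $\mathcal C(N,\Lambda)$ on which every schedule of dwell $\tau$ satisfies the following.*

*(a) If $\sigma>0$, then*
$$\mathcal R\ge\sum_{u=0}^{N-1}p_u\Big(1-\frac{\tau}{\sigma^{2/(u+2)}N^{(u+1)/(u+2)}}\Big)_+ .$$

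*(b) If $\sigma=0$ and each ray carries a multiple of a single sample's error, the same bound holds with $\sigma$ replaced by $1$.*

*(c) If $\sigma=0$ and the $E_q$ are arbitrary, then $\mathcal R\ge\sum_up_u\big(1-\tau N^{-u/(u+1)}\big)_+$. Moreover, $\mathcal R=0$ forces $\tau\ge N$.*

The proof is in Appendix A. In this network, different samples contribute to different coordinates of $\hat G_k$, so the bounds apply to the single accumulator. They also survive arbitrary prescheduled input vectors, including superpositions of samples.

The last claim in (c) is nearly attained. Presenting one sample $N+1$ times on even ticks, and another $N+1$ times on odd ticks, gives exact noiseless gradients at dwell $N+1$.

## 3 Schedules Below the Floor: Shuffling, Gating and Chords

Our constructions use even labels only. We call label $2p$ *slot* $p$, so that the ray in slot $q$ meets the forward wave in slot $q+j$ at layer $j$.

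### 3.1 Shuffled streams

We present the batch in random order and let each ray ignore all samples except its own. This thins the paths of (1). We compensate by running the stream at several gate strengths and extrapolating.

Fix $r\ge0$. Let $t_l=l/r$ for $l=0,\dots,r$, with $t_0=0$ if $r=0$. Let $L_l$ be the Lagrange basis polynomials for these nodes, and put $\gamma_l=L_l(\sqrt m)$.

> **Algorithm 1: Shuffled stream of order $r$**
>
> Draw $s(1),\dots,s(2N)$ independently and uniformly from $[m]$. For each pass $l=0,\dots,r$, use $2N$ fresh slots and the same tags.
>
> 1. **Input port.** Send sample $s(p)$ in slot $p$, for $p\le2N$.
> 2. **Loss port.** Launch $e_{s(q)}$ in slot $q$, for $q\le N$.
> 3. **Layers, in parallel.** When ray $q$ reaches layer $j$ with value $\lambda$, compare $s(q+j)$ with $s(q)$. If they agree, accumulate $\gamma_l\frac{m^2}NB^\top\lambda$ and pass on $(I+\varepsilon\sqrt m\,t_lF^\top)\lambda$. Otherwise pass on $\lambda$.

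The loss port needs no memory, since it launches the error of the wave that has just arrived. The tags can travel with the waves or come from a shared seed.

**Theorem 3.1 (Shuffled streams).** *Algorithm 1 has dwell $4(r+1)N/m$. For every $\sigma\ge0$ and every network in $\mathcal C(N,\Lambda)$,*
$$\mathcal R\le\sum_{u>r}p_u+(2\Lambda+4+\sigma^2)\exp(\Lambda)\,30^r\,\frac{m^{r+2}}N .$$

The proof is in Appendix B.

*Proof of Theorem 2.1.* In Theorem 2.2(a) with $\tau\le N^\alpha$, each bracket with $u\ge r$ tends to $1$. Fatou's lemma gives the lower bound.

For $r\ge1$, run Algorithm 1 with order $r-1$ and $m=\lceil4rN^{1-\alpha}\rceil$. The dwell is at most $N^\alpha$, and $m^{r+1}/N\to0$ because $\alpha>r/(r+1)$. For $r=0$, set all gains to zero. The risk is then at most $\sum_up_u$ by Lemma B.1. ∎

### 3.2 Continuum scaling and unbiased gradients

The choice $\varepsilon=H/N$ discretizes a controlled differential equation with horizon $H$, the setting of the maximum principle. Here no randomness in the weights is needed, so the result also covers trained networks. Run a single pass of Algorithm 1, with $\gamma_l$ replaced by $1$ and $\sqrt m\,t_l$ replaced by $m$.

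**Theorem 3.2 (Unbiased streaming).** *Let $\varepsilon=H/N$, and fix any network and data with $\|F_{j,i}\|\le1$, $\|B_{j,i}\|_F\le1$ and $\|e_i\|\le1$. For $m\le N$, the single-pass stream has dwell $\tau=4N/m$. At every layer it satisfies $\mathbb E\hat G_k=G_k$ and*
$$\frac1m\mathbb E\|\hat G_k-G_k\|^2\le16K\frac N{\tau^2},\qquad K=\exp(2H+H^2)\big(2(2+H)^2+1+\sigma^2\big).$$
*Conversely, if $\sigma>0$, then for every schedule of dwell $\tau$ there are such a network and data with*
$$\frac1N\sum_k\frac1m\mathbb E\|\hat G_k-G_k\|^2\ge\frac{\sigma^2N}{2\sigma^2N+8\tau^2}.$$

The two halves are proved in Appendices B.3 and A.4.

**Variance per tick.** Suppose that samples are drawn independently from a population obeying these bounds, with gradient variance $V>0$. Take $m=\lfloor\sqrt N\rfloor$. Then $\hat G_k/m$ is unbiased for the population gradient and has variance at most $(V+K)/m$. Averaging over $T\ge4N$ ticks gives variance $O(\sqrt N/T)$. At the causal floor only $T/2N$ samples are seen, and their average has variance $2NV/T$.

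### 3.3 Linear layers and chords

A linear network $x_{j-1}=W_jx_j$ can carry superposed samples. A *linear code* of length $T$ consists of gains $c_{q,k}$ and vectors $a(p),b(q)\in\mathbb R^m$ of norm at most one, supported on labels in $[T]$. Forward wave $p$ carries $\sum_ia_i(p)x_{N,i}$, and ray $q$ carries $\sum_ib_i(q)e_i$. There are no gates.

Layer $k$ accumulates the outer product of the two waves with gain $c_{q,k}$. Without noise it obtains
$$\sum_{i,i'}M_k(i,i')\,\lambda_{k,i}x_{k,i'}^\top,\qquad M_k=\sum_qc_{q,k}\,b(q)\,a(q+2k)^\top,$$
where $\lambda_{k,i}$ is the true costate of sample $i$ at the output of layer $k$.

The code is *exact* if $M_k=I_m$ for all $k$, so that every layer obtains the batch gradient. Independent noise on the rays enters through the squared gains, so we define the *noise gain*
$$\nu=\frac1{Nm}\sum_{q,k}c_{q,k}^2 .$$

**Theorem 3.3 (Chords).** *Every exact linear code of dwell $\tau$ has $\nu\ge N/(8\tau^2)$. There is an absolute constant $C$ such that, for every $m\le N\exp(-C\sqrt{\log N})$, some exact linear code has dwell $\tau=20N/m$ and $\nu\le400N/\tau^2$.*

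The construction uses Behrend's theorem (1946): $[N]$ has a subset of size at least $N\exp(-C\sqrt{\log N})$ with no nontrivial three-term arithmetic progression. Choose $m$ elements $n_i$ of such a set. Put $Q=8N+1$ and $\omega_i=2\pi(N+n_i)/Q$. Indexing by slots, define
$$a_i(p)=b_i(p)=\frac{\cos\omega_ip}{\sqrt m},\qquad c_{q,k}=\frac{4m}Q\sum_{l=1}^m\cos(2\omega_lq+\omega_lk), \tag{2}$$
with forward slots $1,\dots,Q+N$ and ray slots $1,\dots,Q$.

Each sample has its own tone, and each layer listens to the second harmonics. Because $a=b$, a squared loss needs no decoder: the loss port subtracts the chord of the targets from the output. The proof is in Appendix C.

**Remark 3.4 (The single-metric algorithm).** Chords also apply to the passive algorithm of Pehle and Slotine in its reflection-free case, with orthogonal layers, flat metric, no averaging and squared loss. Its terminations are $w_-=y/\sqrt2$ at the loss and $w_+=\sqrt2x-w_-$ at the input (their Appendix D). The parameter effort is proportional to $w_+\wedge w_-$ (their Section 3.3).

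Feed in the chords of the inputs and targets, and wait one round trip. At a given layer, $w_-$ is then a chord of transported targets $\tilde y_i/\sqrt2$. The wave $w_+$ is a chord of transported inputs $\sqrt2\tilde x_i$, minus a delayed echo of $w_-$. Use the gains (2), with $k$ set to the lag between the input and target chords. They remove all products with different indices, whatever their phases, and $\tilde y_i\wedge\tilde y_i=0$. What remains is $\sum_i\tilde x_i\wedge\tilde y_i$, the sum of the stationary values of $w_+\wedge w_-$.

## 4 Physical interpretation

**The network as a coincidence counter.** A path of order $u$ reaches a parameter only if the same sample is present at $u+2$ events along one ray: the launch, the $u$ branches, and the readout. In a shuffled batch this has probability $m^{-(u+2)}$, and one round trip offers about $N$ rays. Order $u$ therefore becomes visible when $m^{u+2}\approx N$, that is, at dwell $N^{(u+1)/(u+2)}$.

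Superposing errors on a ray makes the launch coincidence free, but it divides the available power among the samples. Theorem 2.2(a) shows that at fixed noise the two effects cancel.

**Heights of the steps.** Divide the limit in Theorem 2.1 by the risk of the zero estimate. The result is $\Pr(P>r)/\Pr(P>0)$, where $P$ is Poisson with mean $\Lambda$. For $\Lambda=1$:

| Dwell exponent $\alpha$ | Orders recovered | Relative squared error |
|---|---|---|
| $(0,1/2)$ | none | $1$ |
| $(1/2,2/3)$ | $0$ | $0.418$ |
| $(2/3,3/4)$ | $0,1$ | $0.127$ |
| $(3/4,4/5)$ | $0,1,2$ | $0.030$ |
| $(4/5,5/6)$ | $0,\dots,3$ | $0.006$ |

**Gate strength.** A ray finds about $N/m$ open branches. Gate strength $m$ restores its mean, but can multiply its energy by roughly $\exp(m\varepsilon^2N)$. This is harmless when $\varepsilon=H/N$ and prohibitive when $\varepsilon^2=\Lambda/N$. Algorithm 1 stays at strength at most $\sqrt m$, where the mean energy is bounded, and extrapolates the rest of the way.

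## 5 Related Work

**Finite-speed backpropagation.** The dwell time and the causal floor are due to Pehle and Slotine (2026), who optimize the dwell over schedules that hold one batch at a time. Holanda and Cunha (2026) study the continuum limit of finite-speed transport and its stability during training. We know of no earlier bounds on the sample rate of bufferless transport over general schedules.

**Buffers, recomputation and reversal.** Pipelined training stores activations (Kosson et al., 2020) or recomputes them from stored checkpoints (Griewank, 1992; Yang et al., 2019). Reversible networks reconstruct them in the backward direction (Gomez et al., 2017; Rivaud et al., 2024). These methods can reach a much smaller dwell, using resources that our model excludes.

**Paths in residual networks.** The path expansion (1) and the dominance of short paths go back to Veit et al. (2016). Highway backpropagation truncates the expansion by order (Fagnou et al., 2025), and DropBP drops branches at random in the backward pass (Woo et al., 2024). We borrow both ideas. The new question is which orders can be recovered when the stream determines which Jacobians are available.

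**Additive combinatorics and multiplexing.** The exponents $1-1/(u+2)$ are familiar from sets containing a translate of every $(u+2)$-element set (Alon et al., 2009). Difference bases are the first case (Leech, 1956). Theorem 2.2 extends the counting argument for such sets to approximate gradients and coded errors.

Censor-Hillel et al. (2023) use Behrend sets to isolate matching products in coded matrix multiplication, and (2) uses the same device. Here it lets each layer cancel its own propagation lag separately for each sample. In physical learning, frequencies have been used to separate errors from activations (Anisetti et al., 2022) and parameters from one another (McCaughan et al., 2023).

## 6 Discussion

The round-trip time bounds the latency of a gradient, but it need not bound the rate at which samples enter. At fixed noise, the limit on that rate depends on how many state-dependent Jacobians an error must meet along one ray.

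Two noiseless questions remain open. For nonlinear networks, Theorem 2.2(c) leaves room for coded errors to shift the staircase by one step. For linear networks, we do not know whether an exact code can have constant dwell. The codes (2) cannot, since progression-free sets have density tending to zero (Roth, 1953).

## 7 Limitations

The lower bounds concern the models of Sections 2.1 and 3.3. They do not cover data-dependent schedules, layers that store or reconstruct activations, or reflective media whose cavities act as memory. The hard network is built for the purpose, so Theorem 2.1 is a minimax statement and not a law for each architecture.

The gates are an addition to the original proposal. They and the signed gains are active elements, so our schedules do not inherit its passivity guarantee. We normalize $B$ in Frobenius norm, which can cost a factor of the width when risk is converted to relative error. The improvements are asymptotic, with constants that grow exponentially in $r$. We do not treat exponents exactly at a step, or weights that change during a batch.

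## Appendix A. Lower bound details

### A.1 The hard network

Let $\varphi$ be smooth and supported in $(-\frac12,\frac12)$, with $\varphi(0)=1$. Let $\xi_{j,i}$ and $\eta_i$ be independent uniform signs. On states $(\mu,y)\in\mathbb R^2$, with $\theta_j\in\mathbb R^m$, define
$$h_j(\mu,y;\theta_j)=\Big(0,\ \sum_{i=1}^m\varphi(\mu-i)\,(\xi_{j,i}\,y+\theta_{j,i})\Big).$$
Take $\theta=0$. Sample $i$ has input $(i,0)$ and loss $\eta_iy$.

Its trajectory is constant, $F_{j,i}=\operatorname{diag}(0,\xi_{j,i})$, and $B_{j,i}$ has a single nonzero entry, equal to $1$, in position $(2,i)$. The network therefore belongs to $\mathcal C(N,\Lambda)$.

Both $g_{k,i}$ and $\hat g_{k,i}$ lie along the $i$th coordinate axis, and we identify them with scalars. Write $E_q$ and $\zeta_q$ for their second coordinates, and put $\xi_{j,0}=0$. Then
$$g_{k,i}=\eta_i\prod_{j<k}(1+\varepsilon\xi_{j,i}),$$
$$\hat g_{k,i}=\sum_{q:\,s(q+2k)=i}c_{q,k}(E_q+\sigma\zeta_q)\prod_{j<k}\big(d_{q,j}+\varepsilon z_{q,j}\xi_{j,s(q+2j)}\big).$$

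An arbitrary input vector activates at most one bump. On the second coordinate of a ray, it acts like the corresponding sample with rescaled gates and gains. The bounds below therefore cover arbitrary prescheduled inputs.

### A.2 One path at a time

Condition on the schedule. Put $b_{q,i}=\mathbb E[E_q\eta_i]$. The $\eta_i$ are orthonormal and $|E_q|\le1$, so $\sum_ib_{q,i}^2\le1$.

Say that ray $q$ *covers* $A\subseteq[N]$ for sample $i$ if $s(q+2j)=i$ for all $j\in A$. Define
$$\beta_i(A)=\sum_{q\text{ covers }A\text{ for }i}b_{q,i}^2 .$$

**Lemma A.1.** *Let $\psi(\beta)=\sigma^2/(\sigma^2+\beta)$ if $\sigma>0$, and $\psi(\beta)=\mathbf 1[\beta=0]$ if $\sigma=0$. Then*
$$\mathbb E(\hat g_{k,i}-g_{k,i})^2\ge\sum_{S\subseteq[k-1]}\varepsilon^{2|S|}\,\psi\big(\beta_i(S\cup\{k\})\big).$$

*Proof.* Put $\chi_S=\prod_{j\in S}\xi_{j,i}$. The variables $\eta_i\chi_S$ and $\zeta_q\chi_S$, over all $S$ and $q$, are orthonormal.

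Expand the product in the $q$th summand of $\hat g_{k,i}$. Write the coefficient of $(E_q+\sigma\zeta_q)\chi_S$ as $\varepsilon^{|S|}v_q(S)$. It vanishes unless $q$ covers $S\cup\{k\}$ for $i$. Since $E_q$ depends only on $\eta$, Bessel's inequality gives
$$\mathbb E(\hat g_{k,i}-g_{k,i})^2\ge\sum_S\varepsilon^{2|S|}\Big[\Big(1-\sum_qv_q(S)b_{q,i}\Big)^2+\sigma^2\sum_qv_q(S)^2\Big].$$

Fix $S$, and let $t=\sum_qv_q(S)b_{q,i}$ and $\beta=\beta_i(S\cup\{k\})$. If $\beta=0$, then $t=0$ and the bracket is at least $1$. Otherwise Cauchy–Schwarz bounds the bracket below by $(1-t)^2+\sigma^2t^2/\beta$, whose minimum over $t$ is $\psi(\beta)$. ∎

The pairs $(k,S)$ with $|S|=u$ correspond to the sets $A=S\cup\{k\}\subseteq[N]$ of size $u+1$. Hence
$$\mathcal R\ge\sum_{u=0}^{N-1}p_u\ \operatorname*{avg}_i\ \operatorname*{avg}_{|A|=u+1}\psi(\beta_i(A)). \tag{3}$$

### A.3 Proof of Theorem 2.2

Let $\tau_i$ count the forward waves with tag $i$, and let $\beta_i=\sum_qb_{q,i}^2$. Both have average at most $\tau$ over $i$.

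Ray $q$ meets sample $i$ at $n_{q,i}\le\min(\tau_i,N)$ layers. The fraction of $(u+1)$-sets that it covers for $i$ is therefore
$$\binom{n_{q,i}}{u+1}\Big/\binom N{u+1}\le\Big(\frac{n_{q,i}}N\Big)^{u+1}. \tag{4}$$

**(a)** By (4), the average of $\beta_i(A)$ over $A$ is at most $\beta_i(\tau_i/N)^{u+1}$. The function $\psi$ is convex and decreasing, so
$$\operatorname*{avg}_{A}\psi(\beta_i(A))\ge\frac1{1+X_i},\qquad X_i=\frac{\beta_i\tau_i^{u+1}}{\sigma^2N^{u+1}}. \tag{5}$$
Now $1/(1+X_i)\ge1-\min(1,X_i)\ge1-X_i^{1/(u+2)}$. By the arithmetic–geometric mean inequality,
$$\operatorname*{avg}_i\,(\beta_i\tau_i^{u+1})^{1/(u+2)}\le\operatorname*{avg}_i\frac{\beta_i+(u+1)\tau_i}{u+2}\le\tau .$$
Each term of (3) is also nonnegative, which gives (a).

**(b)** Let $\beta_i'$ count the rays that carry sample $i$'s error. Its average over $i$ is at most $\tau$, and only these rays can have $b_{q,i}\ne0$. By (4), the fraction of sets with $\beta_i(A)>0$ is at most $\min\big(1,\beta_i'(\tau_i/N)^{u+1}\big)$. Conclude as in (a).

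**(c)** Each forward wave meets at most $N$ rays, so $\sum_qn_{q,i}\le N\tau_i$. By (4), the fraction of sets covered for $i$ by some ray is at most
$$\min\Big(1,\ \sum_q\frac{n_{q,i}}N\Big(\frac{\tau_i}N\Big)^u\Big)\le\min\Big(1,\frac{\tau_i^{u+1}}{N^u}\Big)\le\frac{\tau_i}{N^{u/(u+1)}}.$$
Averaging over $i$ in (3) gives the bound. If $\mathcal R=0$, the set $A=[N]$ must be covered for every sample. Then $\tau_i\ge N$ for all $i$, so $\tau\ge N$. ∎

### A.4 The converse in Theorem 3.2

Set all $\xi_{j,i}=0$ in the hard network. It then satisfies the hypotheses of Theorem 3.2, and the proofs of (3) and (5) apply with only the term $u=0$.

By Markov's inequality, at least half of the samples have $\beta_i+\tau_i\le4\tau$, and hence $\beta_i\tau_i\le4\tau^2$. Thus
$$\mathcal R\ge\frac12\cdot\frac1{1+4\tau^2/(\sigma^2N)}.$$
Different samples occupy different coordinates, so $\mathcal R$ equals the left side of the claimed inequality, averaged over $\eta$. Some fixed $\eta$ attains at least this average. ∎

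## Appendix B. Shuffled stream details

### B.1 A Bessel inequality for paths

**Lemma B.1.** *For a network in $\mathcal C(N,\Lambda)$ and deterministic coefficients $w(S)$,*
$$\mathbb E\Big\|\sum_{S\subseteq[k-1]}w(S)\varepsilon^{|S|}F_{S,i}B_{k,i}\Big\|_F^2\le\sum_Sw(S)^2\varepsilon^{2|S|}.$$

*Proof.* We prove the claim for sums over $S\subseteq\{j,\dots,k-1\}$ by downward induction on $j$. Such a sum is $\mathcal F_j$-measurable. The case $j=k$ follows from $\mathbb E\|B_{k,i}\|_F^2\le1$.

For $j<k$, split the sum according to whether $j\in S$, writing it as $M_0+\varepsilon F_{j,i}M_1$. Both $M_0$ and $M_1$ are sums of the same form over subsets of $\{j+1,\dots,k-1\}$. Conditionally on $\mathcal F_{j+1}$, the cross term has mean zero, and $\|F_{j,i}M_1\|_F^2$ has mean at most $\|M_1\|_F^2$. Apply the induction hypothesis to $M_0$ and $M_1$. ∎

### B.2 Proof of Theorem 3.1

The $r+1$ passes occupy $4(r+1)N$ ticks, which gives the dwell.

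**Extrapolation weights.** Put $\alpha_u=\sum_l\gamma_lt_l^u$. This is the value at $\sqrt m$ of the polynomial that interpolates $t^u$ at $t_0,\dots,t_r$. Hence $\alpha_u=m^{u/2}$ for $u\le r$.

Divided differences of $t^u$ at nonnegative nodes are nonnegative, and $\sqrt m\ge t_l$ for all $l$. All terms in Newton's interpolation formula, including the remainder, are therefore nonnegative. So $0\le\alpha_u\le m^{u/2}$ for every $u$. Also,
$$|\alpha_u|\le\Gamma:=\sum_l|\gamma_l|\le m^{r/2}\sum_{l=0}^r\frac{r^r}{l!\,(r-l)!}=m^{r/2}\frac{(2r)^r}{r!}\le(30m)^{r/2},$$
where the last step uses $r^r/r!\le\exp(r)$. Put $\delta=\Gamma^2m^2/N\le30^rm^{r+2}/N$.

**Signal.** Fix $k$ and $i$, and let $I_p=\mathbf 1[s(p)=i]$. The noiseless part of $\hat g_{k,i}$ is the sum (1) with path $S$, of order $u$, multiplied by
$$w(S)=\frac{\alpha_um^{u/2+2}}N\,X_S,\qquad X_S=\sum_{q=1}^N\prod_{j\in P}I_{q+j},\qquad P=S\cup\{0,k\}.$$
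Each summand of $X_S$ has mean $m^{-(u+2)}$. The summands $q$ and $q'$ are independent unless $q-q'\in P-P$, a set of size at most $(u+2)^2$. Every covariance is at most $m^{-(u+2)}$. Therefore
$$\mathbb Ew(S)=\alpha_um^{-u/2},\qquad \operatorname{Var}w(S)\le(u+2)^2\delta .$$
The mean equals $1$ for $u\le r$ and always lies in $[0,1]$. Thus
$$\mathbb E(w(S)-1)^2\le\mathbf 1[u>r]+(u+2)^2\delta .$$

Condition on the tags, use $\|e_i\|\le1$, and apply Lemma B.1 with coefficients $w(S)-1$. After averaging over $k$, the noiseless part of the risk is at most
$$\sum_{u>r}p_u+\delta\sum_u\frac{(u+2)^2\Lambda^u}{(u+1)!}\le\sum_{u>r}p_u+2(\Lambda+2)\exp(\Lambda)\,\delta .$$

**Noise.** The noise terms are uncorrelated with each other and with the signal. Ray $q$ of pass $l$ contributes $\sigma\gamma_l\frac{m^2}NI_qI_{q+k}M^\top\zeta$, where $\zeta$ is its noise vector and
$$M=\prod_{j<k}\big(I+\varepsilon\sqrt m\,t_lI_{q+j}F_{j,i}\big)B_{k,i}.$$
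Given the tags, Lemma B.1 bounds $\mathbb E\|M\|_F^2$ by $\prod_{j<k}(1+\varepsilon^2mI_{q+j})$. This product is independent of $I_qI_{q+k}$ and has mean at most $\exp(\Lambda)$. Summing over $q$ and $l$, the noise adds at most
$$\sigma^2\sum_l\gamma_l^2\cdot\frac{m^4}{N^2}\cdot\frac N{m^2}\exp(\Lambda)\le\sigma^2\delta\exp(\Lambda).\qquad∎$$

### B.3 The upper bound in Theorem 3.2

Fix $k$. Write $Y_{p,i}=m\mathbf 1[s(p)=i]=1+U_{p,i}$. The $U_{p,i}$ are centered and independent across $p$, with $\mathbb EU_{p,i}U_{p,i'}=m\delta_{ii'}-1$. The noiseless estimate is
$$\frac1N\sum_{q=1}^NY_{q,i}Y_{q+k,i}\Big[\prod_{j<k}(I+\varepsilon Y_{q+j,i}F_{j,i})B_{k,i}\Big]^\top e_i=\frac1N\sum_{q=1}^N\sum_{A\subseteq\{0,\dots,k\}}U_{q+A,i}\,C_{A,i},$$
where $U_{D,i}=\prod_{p\in D}U_{p,i}$. The deterministic coefficients satisfy
$$C_{\emptyset,i}=g_{k,i},\qquad\|C_{A,i}\|\le\exp(H)\,\varepsilon^{|A\setminus\{0,k\}|}.$$
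The first identity proves unbiasedness.

For nonempty $D\subseteq[2N]$, let $V_{D,i}=\sum_qC_{D-q,i}$, summed over those $q\in[N]$ with $D-q\subseteq\{0,\dots,k\}$. Different sets $D$ give uncorrelated terms.

For $|D|=v$, the covariance matrix of $(U_{D,i})_i$ is the $v$th entrywise power of $mI-\mathbf 1\mathbf 1^\top$. It is a principal submatrix of the $v$th Kronecker power, so its norm is at most $m^v$. The noiseless variance of $\hat G_k$ is therefore at most
$$\frac1{N^2}\sum_i\sum_{D\ne\emptyset}m^{|D|}\|V_{D,i}\|^2 .$$

Two kinds of sets of size $v$ contribute.

- If $\max D-\min D=k$, only $q=\min D$ occurs, and $\|V_{D,i}\|\le\exp(H)\varepsilon^{v-2}$. At most $N\cdot N^{v-2}/(v-2)!$ such sets contribute.
- If $\max D-\min D<k$, at most two shifts place an element at $0$ or $k$, and neither places elements at both. So $\|V_{D,i}\|\le\exp(H)(2\varepsilon^{v-1}+N\varepsilon^v)=\exp(H)(2+H)\varepsilon^{v-1}$. There are at most $2N\cdot N^{v-1}/(v-1)!$ such sets.

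Sum over $v$, using $m\varepsilon^2N\le H^2$. The noiseless variance divided by $m$ is at most
$$\exp(2H+H^2)\,\frac{m^2+2(2+H)^2m}N .$$

Finally, $\mathbb EY_{p,i}^2=m$ and $\mathbb E(1+\varepsilon Y_{p,i})^2=1+2\varepsilon+\varepsilon^2m$. Each ray contributes to at most one sample. The noise variance divided by $m$ is thus at most
$$\sigma^2\frac{m^2}N(1+2\varepsilon+\varepsilon^2m)^N\le\sigma^2\frac{m^2}N\exp(2H+H^2).$$
The total is at most $Km^2/N=16KN/\tau^2$. ∎

## Appendix C. Chord details

### C.1 The construction in Theorem 3.3

The code (2) uses at most $10N$ slots, so we may take $T=20N$. Its code vectors have norm at most one. We have
$$b_i(q)\,a_{i'}(q+k)=\frac1{2m}\Big[\cos\big((\omega_i+\omega_{i'})q+\omega_{i'}k\big)+\cos\big((\omega_i-\omega_{i'})q-\omega_{i'}k\big)\Big].$$

Measure frequencies in units of $2\pi/Q$. The sum frequencies $\omega_i+\omega_{i'}$ and the detector frequencies $2\omega_l$ are integers in $(2N,4N]$. The difference frequencies are integers in $(-N,N)$.

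Over a period $Q=8N+1$, the difference terms are therefore orthogonal to every detector tone. A sum term is orthogonal to detector tone $l$, whatever its phase, unless $n_i+n_{i'}=2n_l$. Progression-freeness then forces $i=i'=l$, and in that case the phases agree. Hence
$$M_k(i,i')=\frac{4m}Q\cdot\frac1{2m}\cdot\frac Q2\,\delta_{ii'}=\delta_{ii'} .$$

The detector tones are mutually orthogonal, so $\sum_qc_{q,k}^2=(4m/Q)^2\,mQ/2=8m^3/Q$. This gives
$$\nu=\frac{8m^2}Q\le\frac{m^2}N=\frac{400N}{\tau^2}.\qquad∎$$

### C.2 The lower bound in Theorem 3.3

We return to tick labels. Let $\mathsf A=\sum_pa(p)a(p)^\top$ and $\mathsf B=\sum_qb(q)b(q)^\top$. Then $\operatorname{tr}(\mathsf A+\mathsf B)\le2T=2m\tau$.

Let $\Pi$ project onto the eigenspaces of $\mathsf A+\mathsf B$ with eigenvalue at most $4\tau$. By the trace bound, its rank $\varrho$ is at least $m/2$. Exactness and Cauchy–Schwarz give
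$$\varrho^2=\big(\operatorname{tr}\Pi M_k\big)^2\le\Big(\sum_qc_{q,k}^2\Big)O_k,\qquad O_k=\sum_q\langle\Pi a(q+2k),\Pi b(q)\rangle^2 .$$

Each pair of a forward wave and a ray meets at most once. With $X=\Pi\mathsf A\Pi$ and $X'=\Pi\mathsf B\Pi$, it follows that
$$\sum_kO_k\le\operatorname{tr}(XX')\le\tfrac14\operatorname{tr}\big[(X+X')^2\big]\le4\tau^2\varrho .$$
The arithmetic–harmonic mean inequality now yields
$$\nu\ge\frac{\varrho^2}m\cdot\frac1N\sum_k\frac1{O_k}\ge\frac{\varrho^2}m\cdot\frac N{4\tau^2\varrho}\ge\frac N{8\tau^2}.\qquad∎$$
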